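\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pd}{\mathbb{P}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\dT}{\delta_{\rm T}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{Dimension-Free Conditioning of Spread Brascamp--Lieb Data\\ by Small Complex Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for the Picard iteration that computes Brascamp--Lieb constants depend on the condition number of its fixed point, which can be arbitrarily large. We determine how far a small perturbation of the datum can reduce this number. Consider $m$ maps from dimension $d$ to dimensions $d_j$, with exponents $w_j$ satisfying the scaling condition, and suppose that $w_j$, $d_j/d$ and $(\log m)/d$ are below a small absolute constant. Then every datum of norm at most one, feasible or not, lies within $\eta$ in operator norm of a complex datum whose fixed point has condition number $\exp(O(\log^2(1/\eta)))$. On the perturbed datum, the Picard iteration converges to the Brascamp--Lieb constant at a linear rate that depends on $\eta$ only. We also show that the order $\log^2(1/\eta)$ is optimal, and that no bound polynomial in $d/\eta$ is possible.
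\end{abstract}

\section{Introduction}
The inequalities of \citet{BL} place those of H\"older, Young and Loomis--Whitney in a single family. Their best constants are determined by Gaussians \citep{lieb}, so that computing them is an optimization problem over positive definite matrices.

\begin{defn}[Brascamp--Lieb constant]
A \emph{format} consists of positive integers $d,d_1,\dots,d_m$ and exponents $w_j>0$ with $\sum_j w_jd_j=d$. A \emph{datum} is a tuple $A=(A_1,\dots,A_m)$ with $A_j\in\C^{d\times d_j}$. Its \emph{Brascamp--Lieb constant} $\BL(A)$ is the least constant such that
\[
\int_{\C^d}\prod_j f_j(A_j^*x)^{w_j}\,dx\le \BL(A)\prod_j\Big(\int_{\C^{d_j}}f_j\Big)^{w_j}
\]
for all integrable $f_j\ge0$. The datum is \emph{feasible} if $\BL(A)<\infty$.
\end{defn}

When the $A_j$ are injective, define on the cone $\pd_d$ of positive definite matrices
\[
F_A(X)=\sum_j w_j\log\det(A_j^*XA_j)-\log\det X,\qquad
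G_A(X)=\Big(\sum_j w_jA_j(A_j^*XA_j)^{-1}A_j^*\Big)^{-1}.
\]
A fixed point $X^*$ of $G_A$ minimizes $F_A$, and $\BL(A)=e^{-F_A(X^*)}$. \citet{WS} proposed to find $X^*$ by iterating $G_A$, which they showed to be non-expansive in the Thompson metric. Their guarantees are expressed through an order interval
\[
D_{\delta,\Delta}=\{X:\ \delta I\preceq X\preceq\Delta I\}
\]
containing $X^*$. The interval comes from a compactness argument, and they single out the lack of explicit $\delta,\Delta$ as the main limitation of the method.

The ratio $\Delta/\delta$ admits no uniform bound, since it blows up along data that approach an infeasible datum with injective maps. Numerical analysis suggests asking instead whether the ill-conditioning survives a small backward error.

\begin{prob}\label{prob}
Is every datum of norm at most one within distance $\eta$ of a datum with a fixed point in $D_{\delta,\Delta}$, where $\delta$ and $\Delta$ depend on $\eta$ only? If so, how small can $\Delta/\delta$ be?
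\end{prob}

We solve this problem for complex perturbations and for formats in which no single map carries much weight.

\begin{defn}
A format is \emph{$\omega$-spread} if $w_j\le\omega$ and $d_j\le\omega d$ for all $j$, and $\log m\le\omega d$.
\end{defn}

We need $\omega$ to be below an absolute constant. The number of maps may therefore stay bounded while $d\to\infty$ and $\eta\to0$.

\subsection{Our approach}
A regularized Picard map has a well-conditioned fixed point, but it solves a different equation. Our idea is to realize the regularizer by an actual perturbation of the datum. Suitable Gaussian noise produces the regularizer \emph{on average}. It also produces cross terms, which are much larger. We show that a small step in the Thompson metric absorbs the cross terms, and that the error left behind is only $\omega^{c}$ times the size of the regularizer.

We then repeat the construction on the remaining error. Noise that is small relative to the current iterate need not be small in the original coordinates. Before each round, we therefore use the order structure of the Picard map to move the error to directions in which it is cheap to remove. This costs a factor $\eta^{-O(1)}$ in the condition number during the first $O(1+\log(1/\eta)/\log(1/\omega))$ rounds, and a constant factor in each later round. The error eventually falls below a suitable inverse power of the condition number, and a final correction removes it.

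\subsection{Summary of contributions}
Write $L=\log(1/\eta)$.
\begin{enumerate}
\item For $\omega$-spread formats with $\omega$ below an absolute constant, we answer Problem~\ref{prob} using complex perturbations, with $\log(\Delta/\delta)=O(L+L^2/\log(1/\omega))$. The bound is independent of the dimension, the number of maps and the bit length of the input.
\item On the perturbed datum, the plain Picard iteration started at the identity converges to the Brascamp--Lieb constant at a dimension-free linear rate.
\item We prove a matching lower bound when $\eta$ is below a fixed power of $\omega$. It holds already in dimension $O(1/\eta)$.
\end{enumerate}
These are existence results. We do not analyze the cost of computing the perturbation.

\subsection{Outline}
Section~\ref{sec:bg} fixes notation, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:proofs} proves the upper bound and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:disc} discusses what remains open.

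\section{Background and Notation}\label{sec:bg}
\subsection{Thompson geometry on positive definite matrices}
We write $\norm{\cdot}$, $\fro{\cdot}$ and $\norm{\cdot}_1$ for the operator, Frobenius and trace norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. The Thompson metric is
\[
\dT(X,Y)=\min\{r\ge0:\ e^{-r}Y\preceq X\preceq e^rY\}.
\]
It is invariant under congruences and inversion. Maps that are order-preserving and homogeneous of degree one, such as $G_A$, are non-expansive for $\dT$.

\subsection{Brascamp--Lieb data}
\subsubsection{Basic notation}
The operator norm of a datum and its \emph{size} are
\[
\norm{A}_w=\big\|[\sqrt{w_1}A_1\ \cdots\ \sqrt{w_m}A_m]\big\|,\qquad
N(A)=\max\Big\{\norm{A}_w,\ \max_j\norm{A_j}\Big\}.
\]
``Norm at most one'' means $N(A)\le1$. A datum is \emph{geometric} if $A_j^*A_j=I$ for all $j$ and $\sum_jw_jA_jA_j^*=I$. Geometric data have $N(A)=1$.

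\begin{rmk}\normalfont
A complex datum is a real datum in twice the dimensions. The formula $\BL(A)=e^{-F_A(X^*)}$ is the characterization of Gaussian extremizers in \citet{BCCT}, applied to that real datum. If the $A_j$ are real, the real datum in question is $A\oplus A$. Its constant is the square of the usual constant of $A$. For real input, Theorem~\ref{thm:main} thus gives a real perturbation of $A\oplus A$.
\end{rmk}

A \emph{standard Gaussian datum} $g$ has independent circular complex Gaussian entries of variance $1/d$. If the format is $1$-spread, then $N(g)\le C$ with probability at least $0.99$. Indeed, for a unit vector $v\in\C^d$, both $\sum_jw_j\norm{g_j^*v}^2$ and each $\norm{g_j^*v}^2$ are variables $\xi$ with $\E e^{d\xi/2}\le e^d$, and one takes a union bound over $j$ and over a net of vectors $v$.

A centered random datum $D$ has \emph{covariance at most} $\sigma^2$ if $\E|\sum_j\tr(B_j^*D_j)|^2\le\sigma^2\sum_j\fro{B_j}^2$ for all data $B$.

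\subsubsection{A symmetric form of the fixed-point equation}
We work in the algebra of tuples $Z=(Z_0,Z_1,\dots,Z_m)$ of square matrices of sizes $d,d_1,\dots,d_m$. It carries the trace $\Tr Z=\tr Z_0+\sum_jw_j\tr Z_j$ and the inner product $\langle Z,Z'\rangle=\Tr Z^*Z'$. Put
\[
T_A(Z)=\Big(\sum_jw_jA_jZ_jA_j^*,\ A_1^*Z_0A_1,\dots,A_m^*Z_0A_m\Big),\qquad
\Lambda_A(z)=z^{-1}-T_A(z)\quad(z\succ0).
\]
The map $T_A$ is positive and self-adjoint, and $\norm{T_A(I)}=N(A)^2$. The \emph{defect} $\Lambda_A(z)$ vanishes exactly when $G_A(z_0)=z_0$ and $z_j=(A_j^*z_0A_j)^{-1}$. The scaled datum $A^z_j=z_0^{1/2}A_jz_j^{1/2}$ satisfies
\begin{equation}\label{eq:scale}
\Lambda_{A^z}(\zeta)=z^{1/2}\Lambda_A(z^{1/2}\zeta z^{1/2})z^{1/2}.
\end{equation}

The \emph{shifts} of $z$ are the tuples $(tz_0,z_1/t,\dots,z_m/t)$ with $t>0$. All of them give the same $A^z$. Let $|z|$ be the least Thompson distance from $I$ to a shift of $z$, so that $|z'|\le|z|+\dT(z,z')$.

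Call $Z$ \emph{balanced} if $\tr Z_0=\sum_jw_j\tr Z_j$. The tuple $z\Lambda_A(z)$ is always balanced. Let $\psi(t)=t/(1+t)$. By monotonicity, every $z\succ0$ has a unique shift $\hat z$ for which $\psi(\hat z)$ is balanced, and $\hat z$ is continuous in $z$.

We will use twice that
\begin{equation}\label{eq:harm}
N(A)\le2\ \text{ and }\ T_A(z)\preceq4z^{-1}\quad\Longrightarrow\quad T_A(\psi(z))\preceq8(I+z)^{-1}.
\end{equation}
To see this, note that $\psi(z)$ lies below both $I$ and $z$. Hence $T_A(\psi(z))$ lies below both $4I$ and $4z^{-1}$, and so below their harmonic mean.

\section{Overview of our results}\label{sec:results}
Our main theorem supplies explicit parameters $\delta=1/\kappa$ and $\Delta=\kappa$ after a perturbation of size $\eta$.

\begin{theorem}\label{thm:main}
There are absolute constants $\omega_0,C>0$ with the following property. Fix an $\omega$-spread format with $\omega\le\omega_0$, let $0<\eta\le1/2$, and set
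\[
\kappa=\exp\Big(C\log\frac1\eta+C\,\frac{\log^2(1/\eta)}{\log(1/\omega)}\Big).
\]
For every datum $A$ with $N(A)\le1$ there is a complex datum $A'$ with $\norm{A'-A}_w\le\eta$ such that:
\begin{enumerate}
\item $G_{A'}$ has a fixed point $X^*\in D_{1/\kappa,\kappa}$, and every $A_j'^*X^*A_j'$ has spectrum in $[1/\kappa,\kappa]$;
\item the iterates $X_0=I$, $X_{k+1}=G_{A'}(X_k)$ stay in $D_{1/\kappa,\kappa}$ and satisfy
\[
0\le\frac1d\big(\log\BL(A')+F_{A'}(X_k)\big)\le e^{-k/\kappa}\log\kappa .
\]
\end{enumerate}
\end{theorem}

Thus $\lceil\kappa\log(d\log\kappa/\epsilon)\rceil$ iterations give $\log\BL(A')$ to within $\epsilon\in(0,1)$. The bound $\kappa$ is polynomial in $1/\eta$ as long as $\eta$ exceeds a fixed power of $\omega$. Below that range it is quasi-polynomial, and this cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $p\ge4$ be an integer, let $0<\eta\le p^{-20}$, and let $d\ge1/\eta$ with $d\equiv1\pmod p$. There is a real datum $A$ with $N(A)\le1$, in a $(2/p)$-spread format of dimension $d$ with $m=p^2$, that has the following property. If $A'$ is a real or complex datum with $\norm{A'-A}_w\le\eta$, then every fixed point $X$ of $G_{A'}$ satisfies
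\[
\log\frac{\lambda_{\max}(X)}{\lambda_{\min}(X)}\ge\frac{\log^2(1/\eta)}{80\log p}.
\]
\end{theorem}

Fixing $p$ and taking $d=O(1/\eta)$ rules out every bound polynomial in $d/\eta$.

\section{Related work}\label{sec:related}
Existence of extremizers for simple data is due to \citet{BCCT}. The algorithmic theory began with the reduction to operator scaling of \citet{GGOW}. The later methods of \citet{AGLOW} and \citet{BFGOWW} rest on condition number bounds for approximate minimizers. Those bounds apply without perturbing the input, but their logarithms grow with the dimension and with the denominators of the exponents.

Much better conditioning is known for special inputs. \citet{KLR} treat operators that are already nearly doubly stochastic and have a spectral gap, and \citet{FM} treat random rank-one data. For Gaussian perturbations of arbitrary rank-one data, \citet{JLT} bound the logarithm of the condition number by a quantity polynomial in the dimension. We know of no earlier dimension-free bound near an arbitrary datum.

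The Paulsen problem asks whether a nearly geometric rank-one datum is close to a geometric one. \citet{KLLR} solved it by combining random perturbation with scaling, and \citet{HM} gave a simpler proof with a better bound. That combination is a precursor of our approach, and Lemma~\ref{lem:exact} below is a statement of Paulsen type. The input to Theorem~\ref{thm:main}, however, may be far from geometric.

Problem~\ref{prob} is modeled on Davies' question about eigenvector condition numbers. There, complex Gaussian perturbations give the bound $O(d^{3/2}/\eta)$ \citep{BKMS}. Theorem~\ref{thm:lower} shows that the corresponding polynomial bound is false for Brascamp--Lieb data.

Several of our tools come from random matrix theory. The regularized equation $z^{-1}=\Lambda+T(z)$ is the matrix Dyson equation \citep{HRS}, whose link to operator capacity was found by \citet{MS}. Normalizing its solution to the identity follows \citet{AEK}, and tracking it along a Brownian motion is in the spirit of \citet{SW}. The use of Cheeger's inequality in an eigenbasis goes back to \citet{hastings}; see also \citet{FM}.

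\section{Proof of the upper bound}\label{sec:proofs}
Throughout this section the format is $\omega$-spread, with $\omega$ below a sufficiently small absolute constant.

\subsection{Replacing Gaussian noise by its average}
For centered $D$ we have $\E T_{A+D}=T_A+\E T_D$. If the second term has size $\lambda$, the cross terms in $T_{A+D}$ scale like $\sqrt\lambda$. The next lemma absorbs them, uniformly in $\lambda$ and $d$.

\begin{lem}\label{lem:avg}
Let $0<\lambda\le2$, $M\ge1$ and $\varepsilon=\sqrt{M\omega}\le c$. Let $D$ be a centered, circularly symmetric complex Gaussian datum with covariance at most $M\lambda/d$. Suppose that
\[
T_A(I)\succeq(1-\lambda)I\qquad\text{and}\qquad H:=I-\E T_{A+D}(I)\succeq0 .
\]
Then with probability at least $3/4$ there is $\zeta\succ0$ with
\[
\norm{\zeta-I}\le C\varepsilon,\qquad\norm{\Lambda_{A+D}(\zeta)-H}\le C\varepsilon\lambda .
\]
\end{lem}

\begin{proof}
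Let $(D(s))_{s\in[0,1]}$ be a Brownian motion from $0$ with $D(1)=D$. The positive maps $T_s=T_{A+D(s)}+(1-s)\E T_D$ form a martingale. Let $z(s)\succ0$ solve
\begin{equation}\label{eq:mde}
(1+\lambda)z^{-1}=H+\lambda I+T_s(z).
\end{equation}
The solution exists and is unique \citep{HRS}. It is a smooth function of $T_s$, because the linearization computed below is invertible. We have $z(0)=I$ and $\Lambda_{A+D}(z(1))=H+\lambda(I-z(1)^{-1})$. It therefore suffices to prove $\norm{z(1)-I}\le C\varepsilon$. We stop the process when $\norm{z(s)-I}$ reaches $1/2$, and bound its drift and its martingale part.

\paragraph{Normalization.} Fix a time $s$ before the stopping time. Scale $A+D(s)$ and an independent copy of $D$ by $z(s)$, and divide both by $\sqrt{1+\lambda}$. Call the results $A$ and $D$ again, and let $\E$ average over this $D$. The normalized equation has solution $I$ and map $T=T_A+(1-s)\E T_D$, where
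\[
T(I)\preceq(1-\lambda/6)I,\qquad \E T_D(I)\preceq3\lambda I,
\]
and $D$ has covariance at most $3M\lambda/d$. The spectral radius of $T$ is at most $1-\lambda/6$. The map $\Gr=\sum_{n\ge0}T^n$ is positive, and $\Gr(I)\preceq(6/\lambda)I$. The Neumann series also gives
\begin{equation}\label{eq:max}
\pm B\preceq B'\quad\Longrightarrow\quad\pm(1+T)^{-1}B\preceq\Gr(B').
\end{equation}

Put $K(Z)=\big(\sum_jw_jD_jZ_jA_j^*,\ (A_j^*Z_0D_j)_j\big)$. On Hermitian $Z$, the variation of $T$ in the direction $D$ is $\dot T(Z)=K(Z)+K(Z)^*$. Expanding \eqref{eq:mde}, the solution for $T+t\dot T$ is $I+tW+t^2V+O(t^3)$, where
\[
U=-(1+T)^{-1}K(I),\qquad W=U+U^*,\qquad V=(1+T)^{-1}\big(W^2-\dot T(W)\big).
\]
By It\^o's formula, $z(s)$ has drift $\E V$ and the instantaneous covariance of $W$, up to congruence by $z(s)^{1/2}$.

\paragraph{An energy estimate.} Define $\nabla_jZ=Z_0A_j+A_jZ_j$ and
\[
\Gamma(Z)=T(ZZ^*)+T(Z)Z^*+ZT(Z)^*+ZZ^*.
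\]
Completing squares, and using $T(I)\preceq I$, gives
\begin{equation}\label{eq:gamma}
\Gamma(Z)_0\succeq\sum_jw_j(\nabla_jZ)(\nabla_jZ)^*,\qquad
\Gamma(Z^*)_j\succeq(\nabla_jZ)^*(\nabla_jZ).
\end{equation}
For Hermitian $Z$, with $\{\cdot,\cdot\}$ the anticommutator, we have $\Gamma(Z)=\{Z,(1+T)Z\}-(1-T)(Z^2)$. Taking the trace, and applying $\Gr$, yields respectively
\begin{equation}\label{eq:Q}
\sum_jw_j\fro{\nabla_jZ}^2\le\langle Z,(1+T)Z\rangle,\qquad
Q(Z):=Z^2+\Gr\Gamma(Z)=\Gr\{Z,(1+T)Z\}.
\end{equation}
The quadratic map $Q$ takes positive semidefinite values. Hence, for centered random $Z$, the mean $\E Q(Z)$ is monotone in the covariance of $Z$. We claim that
\begin{equation}\label{eq:energy}
\E Q(W)\preceq C\varepsilon^2I.
\end{equation}

Identify a Hermitian $d\times d$ matrix $Y$ with $(Y,0,\dots,0)$. Put $\widetilde Y=Y-TY$ and $\mathcal LY=(1+T)\widetilde Y=(1-T^2)Y$. The operator $\mathcal L$ acts on block $0$, and $\mathcal L\succeq\lambda/6$. Since $(1+T)W=-\dot T(I)$,
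\[
\langle\mathcal LY,W_0\rangle=-\langle\widetilde Y,\dot T(I)\rangle=-2\,\mathrm{Re}\sum_jw_j\tr\big((\nabla_j\widetilde Y)^*D_j\big).
\]
By $w_j\le\omega$ and \eqref{eq:Q}, this has variance at most $\sigma^2\langle Y,\mathcal LY\rangle$, where $\sigma^2=12\varepsilon^2\lambda/d$. In other words,
\begin{equation}\label{eq:cov}
\mathrm{Cov}(W_0)\preceq\sigma^2\mathcal L^{-1}\preceq C\varepsilon^2/d .
\end{equation}
Let $Y$ be a centered Gaussian with covariance exactly $\sigma^2\mathcal L^{-1}$. Then $\{\widetilde Y,(1+T)\widetilde Y\}=\{Y,\mathcal LY\}$ has mean $2\sigma^2dI$ in block $0$, because the squares of an orthonormal basis of Hermitian matrices sum to $dI$. Therefore $\E Q(\widetilde W_0)\preceq\E Q(\widetilde Y)\preceq C\varepsilon^2I$.

The remainder $W'=W-\widetilde W_0$ has $W'_0=0$ and $W'_j=-(A_j^*D_j+D_j^*A_j)$. As $\norm{A_j}\le1$, we get $\E W_j'^2\preceq CM\lambda(d_j/d)I\preceq C\varepsilon^2\lambda I$. Hence $\E Q(W')=2\Gr(\E W'^2)\preceq C\varepsilon^2I$. Now \eqref{eq:energy} follows from $Q(W)\preceq2Q(\widetilde W_0)+2Q(W')$.

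\paragraph{The drift.} Both $K$ and $U$ are complex-linear in $D$, so circular symmetry gives
\[
\E W^2=\E(UU^*+U^*U),\quad \E K(W)=\E K(U^*),\quad \E\Gamma(W)=\E\big(\Gamma(U)+\Gamma(U^*)\big).
\]
Using $-K(I)=U+TU$, we find
\[
K(U^*)_0=\sum_jw_jD_j(\nabla_jU)^*+(U+TU)_0U_0^*,\qquad
K(U^*)_j=(\nabla_jU)^*D_j+U_j^*(U+TU)_j .
\]
Define the tuples
\begin{gather*}
P=\big(U_0^*U_0,\,(U_jU_j^*)_j\big),\qquad R=\big(\Gamma(U)_0,\,(\Gamma(U^*)_j)_j\big),\\
S=\Big(\sum_jw_jD_j(\nabla_jU)^*,\,\big((\nabla_jU)^*D_j\big)_j\Big).
\end{gather*}
Substitution, block by block, gives $\E(W^2-\dot T(W))=\E\big((1+T)P-R-S-S^*\big)$. Thus
\[
\E V=\E P-(1+T)^{-1}\E(R+S+S^*).
\]
Here $0\preceq\E P\preceq\E W^2$ and $0\preceq\E R\preceq\E\Gamma(W)$. By \eqref{eq:gamma}, $\pm(S+S^*)\preceq\varepsilon^{-1}R+\varepsilon T_D(I)$. Combining \eqref{eq:max} and \eqref{eq:energy}, we obtain $\norm{\E V}\le C\varepsilon$.

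\paragraph{The martingale part.} For a unit vector $v$, the variance of $v^*W_0v$ is at most $C\varepsilon^2/d$ by \eqref{eq:cov}. For $j\ge1$ we have $v^*W_jv=v^*W_j'v-\tr(\rho W_0)$, where $\rho\succeq0$ and $\tr\rho=v^*T(I)_jv\le1$. This has variance at most $CM/d$.

Apply the exponential inequality for continuous martingales on $1/4$-nets of the unit spheres, of sizes $81^d$ and $81^{d_j}$. With probability at least $3/4$, at all times, block $0$ of the martingale part has norm at most $C\varepsilon$ and every block $j$ has norm at most $C\sqrt{M(d_j+\log m)/d}\le C\varepsilon$. For $\varepsilon\le c$ the process is then never stopped, and $\norm{z(1)-I}\le C\varepsilon$.
\end{proof}

\subsection{Moving and removing the defect}
Put $q=\omega^{1/8}$ and
\[
\Omega(z)=q\,\psi(\hat z)z^{-1}+q^2(I+z)^{-1},\qquad\text{so that }0\preceq\Omega(z)\preceq2qz^{-1}.
\]
We alternate between two kinds of approximate solutions.

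\begin{defn}
The pair $(A,z)$ is \emph{$\nu$-centered} if
\[
\pm\big(\Lambda_A(z)-\nu(I+z)^{-1}\big)\preceq\tfrac{\nu}{100}z^{-1}.
\]
It is \emph{$(\lambda,b)$-reducible} if $\Lambda_A(z)=B+\lambda\Omega(z)$ with $0\preceq B\preceq\lambda z^{-1}$ and $\norm B\le\lambda/b$.
\end{defn}

The part $B$ will be removed by noise, at a cost that decreases with $b$. The first term of $\Omega$ is left in place on purpose: its sign provides the barriers for the next round.

\begin{lem}\label{lem:move}
Let $N(A)\le2$ and $b\ge500$.
\begin{enumerate}
\item There is $z$ with $|z|\le\log(10b)$ such that $(A,z)$ is $(1,b)$-reducible.
\item If $(A,y)$ is $\nu$-centered with $0<\nu\le1/5$, there is $z$ with $\dT(z,y)\le\log(2b)$ such that $(A,z)$ is $(5\nu,b)$-reducible.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The continuous map $z\mapsto(T_A(z)+I/b+\Omega(z))^{-1}$ preserves the order interval $[I/(10b),bI]$, because $4b+1/b+20qb\le10b$. Brouwer's theorem gives a fixed point, for which $B=I/b$.

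(2) Put $\lambda=5\nu$ and $s=\nu/16$, and abbreviate $\psi=\psi(y)$. Define
\begin{gather*}
\Phi(z)=\big(T_A(z)+\lambda(z+y+bI)^{-1}+\lambda\Omega(z)\big)^{-1},\\
z_-=\frac{y}{b(1-s/2)},\qquad z_+=by(1-s\psi)=b\big((1-s)y+s\psi\big).
\end{gather*}
Let $z_-\preceq z\preceq z_+$. Centeredness and \eqref{eq:harm} give
\begin{align*}
\Phi(z)^{-1}&\preceq T_A(z_+)+\lambda y^{-1}+2q\lambda by^{-1}\\
&\preceq by^{-1}\big[(1-s)(1-\nu\psi+\tfrac\nu{100})+8s\psi+\tfrac\lambda b+2q\lambda\big]
\preceq by^{-1}\big[1-s+\tfrac{3\nu}{100}\big]\preceq z_-^{-1}.
\end{align*}
We used $8s\le(1-s)\nu$ and $q\le10^{-3}$. In the other direction,
\begin{align*}
\Phi(z)^{-1}&\succeq T_A(z_-)+\tfrac{\lambda}{2b}(I+y)^{-1}\\
&\succeq(by)^{-1}\Big[\frac{1-\nu\psi-\nu/100}{1-s/2}+\frac\lambda2\psi\Big]
\succeq(by)^{-1}\big[1+\tfrac\nu2\psi\big]\succeq z_+^{-1}.
\end{align*}
So $\Phi$ preserves $[z_-,z_+]$ and has a fixed point $z$ there. Take $B=\lambda(z+y+bI)^{-1}$.
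\end{proof}

\begin{lem}\label{lem:remove}
Let $N(A)\le2$, and let $(A,z)$ be $(\lambda,b)$-reducible with $0<\lambda\le1\le b$. Then there is a $q\lambda$-centered pair $(A',z')$ with
\[
N(A'-A)\le Cq^{-1}\sqrt{\lambda/b},\qquad|z'|\le|z|+1 .
\]
\end{lem}

\begin{proof}
Let $P=\lambda q^2(I+z)^{-1}$. Both $z\Lambda_A(z)$ and $\psi(\hat z)$ are balanced, hence so is $z(B+P)$. Put
\[
\tau=\frac1d\tr z_0(B_0+P_0)=\frac1d\sum_jw_j\tr z_j(B_j+P_j).
\]
We first bound $\tau$ from below. The map $T=T_{A^z}$ satisfies $T(I)\preceq I$, so $\Tr T(\psi(z))\le\Tr\psi(z)$. By \eqref{eq:harm}, $T(I-\psi(z))\preceq8\psi(z)$. Consequently
\[
2d(1-\tau-q)\le\Tr T(I)\le9\Tr\psi(z)\le\frac{18d\tau}{\lambda q^2},
\]
which gives $\tau\ge\lambda q^2/20$.

With independent standard Gaussian data $g,g',g''$, set
\[
D_j=\tau^{-1/2}\big(B_0^{1/2}g_jB_j^{1/2}+B_0^{1/2}g_j'P_j^{1/2}+P_0^{1/2}g_j''B_j^{1/2}\big).
\]
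Every term contains a factor from $B$. Hence $N(D)^2\le C\lambda^2/(b\tau)\le C\lambda/(q^2b)$ with probability at least $0.97$. By the two formulas for $\tau$, each block of $\E T_D(z)-B$ is the corresponding block of $P$ times a number in $[0,1]$. Therefore
\[
H:=I-\E T_{A^z+D^z}(I)\quad\text{satisfies}\quad0\preceq H-q\lambda\psi(\hat z)\preceq q^2\lambda I .
\]
Moreover $T(I)\succeq(1-2\lambda)I$, and $D^z$ has covariance at most $3\lambda^2/(\tau d)$. So Lemma~\ref{lem:avg} applies to $A^z$ and $D^z$, with $2\lambda$ in place of $\lambda$, $M=30/q^2$ and $\varepsilon=\sqrt{30}\,q^3$.

Choose $D$ for which both its conclusion and the bound on $N(D)$ hold. Put $A'=A+D$ and $z'=\hat z^{1/2}\zeta\hat z^{1/2}$. Then $\dT(z',\hat z)\le Cq^3$, and \eqref{eq:scale} gives
\[
\pm\big(\Lambda_{A'}(z')-q\lambda(I+\hat z)^{-1}\big)\preceq Cq^2\lambda\,\hat z^{-1}.
\]
Replacing $\hat z$ by $z'$ here only changes $C$. Thus $(A',z')$ is $q\lambda$-centered for small $q$.
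\end{proof}

\subsection{From a small defect to an exact fixed point}
The last correction needs a quantitative form of simplicity. For $\theta>0$ and a subspace $E\subseteq\C^d$ with orthogonal projection $P_E$, let
\[
\mu_A(E)=\sum_jw_j\sum_i\min\{\theta^2,s_i(P_EA_j)^2\},
\]
where the $s_i$ are singular values. Call $A$ \emph{$\theta$-expanding} if $\mu_A(E)\ge\frac32\theta^2\dim E$ whenever $\dim E\le d/2$. Singular values are $1$-Lipschitz in the Frobenius norm, so
\begin{equation}\label{eq:lip}
\big|\mu_A(E)^{1/2}-\mu_{A'}(E)^{1/2}\big|\le\norm{A-A'}_w\sqrt{\dim E}.
\end{equation}

\begin{lem}\label{lem:expand}
If $N(A)\le1$ and $\eta\le c$, there is an $\eta^2$-expanding datum $A^\circ$ with $N(A^\circ-A)\le C\eta$.
\end{lem}

\begin{proof}
Let $A^\circ=A+\eta g$ with $g$ standard Gaussian. Put $\theta=\eta^2$ and $\alpha=\frac12\log(1/\theta)$. Fix an isometry $J\in\C^{d\times k}$ with range $E$ and $1\le k\le d/2$, and put $B_j=J^*A^\circ_j$. Then $\mu_{A^\circ}(E)=\sum_jw_j\mu_j$, where
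\[
\mu_j=\min_{F\subseteq\C^{d_j}}\big(\theta^2\dim F+\fro{B_jP_F^\perp}^2\big).
\]
The projections of rank $r$ have a $\theta/100$-net of size at most $\theta^{-3d_jr}$. If $\norm{B_j}\le2$, then $\mu_j\ge0.99r\theta^2+\frac12\fro{B_jP_F^\perp}^2$ for some $r$ and some $P_F$ in the net of rank $r$.

A complex Gaussian $\xi$ with variance $\sigma^2$ and any mean has $\E e^{-t|\xi|^2}\le(1+t\sigma^2)^{-1}$. For $\alpha\ge10$ and small $\omega$, it follows that
\begin{align*}
\E\big[e^{-\alpha d\mu_j/\theta^2}\mathbf 1_{\norm{B_j}\le2}\big]
&\le\sum_{r=0}^{d_j}e^{6\alpha d_jr-0.99\alpha dr}\Big(1+\frac{\alpha}{2\theta}\Big)^{-k(d_j-r)}\\
&\le\sum_{r=0}^{d_j}e^{-1.8\alpha kr-2\alpha k(d_j-r)}\le e^{-1.7\alpha kd_j}.
\end{align*}
Apply Jensen's inequality with the exponents $w_j/\omega\le1$, multiply over $j$, and use Markov's inequality. The probability that $\mu_{A^\circ}(E)\le1.6\theta^2k$ and $N(A^\circ)\le2$ is at most $e^{-0.1\alpha kd/\omega}$.

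The isometries $J$ have a $\theta/100$-net of size at most $e^{6\alpha kd}$. A union bound over these nets and over $k$ gives a sample with $N(g)\le C$ and $\mu_{A^\circ}(E)\ge1.6\theta^2k$ at all net points. Passing to an arbitrary $J$ changes $\mu_{A^\circ}(E)^{1/2}$ by at most $0.02\,\theta\sqrt k$, which proves the claim.
\end{proof}

We use the following case of the H\"older continuity of noncommutative Mazur maps.

\begin{theorem}[\citealp{ricard}]\label{thm:ricard}
Let $\phi(t)=\mathrm{sgn}(t)|t|^{1/2}$. For Hermitian matrices $H,H'$ of any size, $\fro{\phi(H)-\phi(H')}^2\le C\norm{H-H'}_1$.
\end{theorem}

\begin{lem}\label{lem:exact}
Let $A^\circ$ be $\theta$-expanding with $\theta\le1$, and let $\norm{A-A^\circ}_w\le\theta/20$. Suppose that $\dT(z,I)\le R$ and $\norm{T_{A^z}(I)-I}\le\nu\le c\theta^5e^{-5R}$. Put $x=z_0$. Then there is a datum $A'$ with
\[
\norm{A'-A}_w\le\theta/20,\qquad G_{A'}(x)=x,\qquad A_j'^*xA_j'=A_j^*xA_j .
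\]
Moreover, the orthogonal projections $P_j$ onto the ranges of $x^{1/2}A_j'$ satisfy, for all Hermitian $Y$,
\begin{equation}\label{eq:gap}
\sum_jw_j\fro{P_j^\perp YP_j}^2\ge\gamma\min_{t\in\mathbb R}\fro{Y-tI}^2,\qquad\gamma=c\theta^4e^{-4R}.
\end{equation}
\end{lem}

\begin{proof}
Put $H_j=A_j^*xA_j$. For a tuple $V$ of isometries $V_j\in\C^{d\times d_j}$, let
\[
S(V)=\sum_jw_jV_jV_j^*-I,\qquad A(V)_j=x^{-1/2}V_jH_j^{1/2}.
\]
We have $A=A(U)$ for $U_j=x^{1/2}A_jH_j^{-1/2}$. Since $(1-\nu)z_j^{-1}\preceq H_j\preceq(1+\nu)z_j^{-1}$, we get $\norm{S(U)}\le3\nu$. Call $V$ \emph{admissible} if $\norm{V-U}_w\le\theta e^{-R}/30$ and $\norm{S(V)}\le1/100$. For admissible $V$ we have $\norm{A(V)-A}_w\le\theta/20$. By \eqref{eq:lip}, $\mu_{A(V)}(E)\ge\frac54\theta^2\dim E$ whenever $\dim E\le d/2$.

\paragraph{Admissible tuples satisfy \eqref{eq:gap}.} Put $P_j=V_jV_j^*$. Let $\Pi$ be an orthogonal projection of rank $k\le d/2$, and let $s_{ji}$ be the singular values of $\Pi V_j$. For $E=x^{1/2}\operatorname{ran}\Pi$ we have $s_i(P_EA(V)_j)^2\le2e^{2R}s_{ji}^2$. Also $\sum_{j,i}w_js_{ji}^2\le1.01k$, so the pairs $(j,i)$ with $s_{ji}^2\ge0.9$ have total weight at most $1.13k$. The other pairs therefore contribute at least $0.12\,\theta^2k$ to $\mu_{A(V)}(E)$. Hence
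\[
\sum_jw_j\fro{\Pi^\perp P_j\Pi}^2=\sum_{j,i}w_js_{ji}^2(1-s_{ji}^2)\ge c\theta^2e^{-2R}k .
\]
Now work in an eigenbasis of $Y$, with eigenvalues $y_a$. The graph with weights $c_{ab}=\sum_jw_j|(P_j)_{ab}|^2$ has degrees at most $1.01$, and we have just shown that its edge expansion is at least $c\theta^2e^{-2R}$. The left side of \eqref{eq:gap} equals $\sum_{a<b}c_{ab}(y_a-y_b)^2$. So \eqref{eq:gap} is Cheeger's inequality for this graph.

\paragraph{Some admissible tuple is geometric.} Let $\beta$ be a small constant multiple of $\gamma$. Let $V$ minimize $\norm{S(V)}+\beta\norm{V-U}_w$ over all tuples of isometries. The minimum is at most $3\nu$, so $V$ is admissible. Suppose that $S(V)\ne0$.

Write $\mathbf V=[\sqrt{w_1}V_1\cdots\sqrt{w_m}V_m]$. The first-order optimality condition provides a Hermitian subgradient $Y$ of the operator norm at $S(V)$, and a block-diagonal Hermitian Lagrange multiplier $Z$, with
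\[
\norm{Y\mathbf V-\mathbf VZ}_1\le\beta/2 .
\]
Subtract the same scalar from $Y$ and $Z$ so that $0$ is a median eigenvalue of $Y$. As $\tr S(V)=0$, we still have $\tr YS(V)=\norm{S(V)}$, and hence $\norm Y_1\ge1$.

Let $B=\left(\begin{smallmatrix}0&\mathbf V\\\mathbf V^*&0\end{smallmatrix}\right)$, so $\norm B\le2$. The unitary $O=(B-iI)(B+iI)^{-1}$ satisfies
\[
[H,O]=2i(B+iI)^{-1}[H,B](B+iI)^{-1}
\]
for every $H$. Commutators with $O$ and with $B$ thus have comparable Schatten norms. Theorem~\ref{thm:ricard}, applied to $H=Y\oplus Z$ and $H'=OHO^*$, gives
\[
C\beta\ge\fro{\phi(Y)\mathbf V-\mathbf V\phi(Z)}^2\ge\sum_jw_j\fro{P_j^\perp\phi(Y)P_j}^2\ge\frac\gamma2\fro{\phi(Y)}^2\ge\frac\gamma2 .
\]
The third inequality uses \eqref{eq:gap} and the fact that a variable with median $0$ has second moment at most twice its variance. This contradicts the choice of $\beta$. So $S(V)=0$, and $A'=A(V)$ has all the stated properties.
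\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
It suffices to treat $\eta$ below an absolute constant and to reach distance $C\eta$. Put $\theta=\eta^2$ and $L=\log(1/\eta)$. Replacing $\omega$ by $\max\{\omega,\theta^8\}$ changes
\[
L_*=L+L^2/\log(1/\omega)
\]
by at most a constant factor, so we may assume $q\ge\theta$.

\paragraph{The fixed point.} Start from the $\theta$-expanding datum $A^\circ$ of Lemma~\ref{lem:expand}. For $n\ge0$ put
\[
\lambda_n=(5q)^n\le\omega^{n/16},\qquad b_n=\max\{500,\ \theta^{-6}\lambda_n^{1/2}\}.
\]
In round $n$, Lemma~\ref{lem:move} gives a $(\lambda_n,b_n)$-reducible pair: we use part (1) for $n=0$ and part (2) afterwards. Lemma~\ref{lem:remove} then gives a $q\lambda_n$-centered pair $(A^{(n)},z^{(n)})$. The total perturbation is
\[
N(A^{(n)}-A^\circ)\le Cq^{-1}\theta^3\sum_i\lambda_i^{1/4}\le C\theta^2\le\theta/20 .
\]
In particular, the hypothesis $N\le2$ persists. Only $O(1+L/\log(1/\omega))$ rounds have $b_i>500$, and each of them has $\log b_i\le12L$. Hence
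\[
|z^{(n)}|\le\sum_{i\le n}\big(1+\log(10b_i)\big)\le C_1(L_*+n),
\]
where $C_1$ does not depend on the choice of $\omega_0$.

Stop at $n=\lceil L_*\rceil$ and put $R=2C_1n$. Choose a shift $z$ of $z^{(n)}$ with $\dT(z,I)\le R$. By centeredness,
\[
\norm{T_{(A^{(n)})^z}(I)-I}\le2q\lambda_n\le\omega^{n/16},\qquad\text{whereas}\qquad\theta^5e^{-5R}\ge e^{-10(1+C_1)n}.
\]
If $\omega_0$ is small enough, Lemma~\ref{lem:exact} applies. It gives $A'$ with $\norm{A'-A}_w\le C\eta$ and the fixed point $X^*=z_0$. Part (1) follows for any $\kappa\ge2e^{6R}/\gamma=e^{O(L_*)}$.

\paragraph{Convergence of the iteration.} By non-expansivity, $\dT(X_k,X^*)\le R$ for all $k$, so $X_k\in D_{1/\kappa,\kappa}$. Change coordinates so that $X^*=I$ and the datum is the geometric tuple $V$ of Lemma~\ref{lem:exact}. This changes the objective by a constant. The new objective $F$ has $F(I)=0$ and $F(X_0)\le2dR$.

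Write $X_k=e^Y$ with $\norm Y\le R$. Let $P_j(s)$ project onto the range of $e^{sY/2}V_j$, and put $S=\sum_jw_jP_j(1)$. The function $f(s)=F(e^{sY})$ satisfies
\[
f'(0)=0,\qquad f'(1)=\tr(S-I)Y,\qquad f''(s)=\sum_jw_j\fro{P_j(s)^\perp YP_j(s)}^2 .
\]
The identity
\[
P_j(0)^\perp YP_j(0)=P_j(0)^\perp e^{-sY/2}\big[P_j(s)^\perp YP_j(s)\big]e^{sY/2}P_j(0)
\]
shows that $f''(s)\ge e^{-2R}f''(0)$ on $[0,1]$. Let $Y^\circ$ be the traceless part of $Y$. By \eqref{eq:gap} and $\tr S=d$,
\[
\gamma e^{-2R}\fro{Y^\circ}^2\le f'(1)\le\fro{S-I}\fro{Y^\circ}.
\]
Consequently $0\le F(X_k)\le f'(1)\le e^{2R}\fro{S-I}^2/\gamma$.

On the other hand, $S=X_k^{1/2}X_{k+1}^{-1}X_k^{1/2}\preceq e^{2R}I$. Bounding each concave function $X\mapsto\log\det(V_j^*XV_j)$ by its tangent at $X_k$ gives
\[
F(X_{k+1})-F(X_k)\le\log\det S\le-\tfrac12e^{-4R}\fro{S-I}^2 .
\]
Thus $F(X_{k+1})\le(1-1/\kappa)F(X_k)$. Since $2R\le\log\kappa$, part (2) follows.\qed

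\section{Data that remain ill-conditioned under perturbation}\label{sec:lower}
The example is a direct sum of one-dimensional data, together with one direction that no map sees. A perturbation must couple this direction to the others. The coupling spreads through a sequence of layers, and each layer costs a power of $1/\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Split the coordinates as $\C^d=\C v\oplus E_1\oplus\dots\oplus E_p$, with $\norm v=1$ and $\dim E_i=(d-1)/p$. For each $i$, take $p$ maps equal to one half of the inclusion of $E_i$. Give every map the exponent $w=d/(p(d-1))$. The format is $(2/p)$-spread, and $N(A)\le1$. The projections $P_j$ onto the ranges of the $A_j$ satisfy
\begin{equation}\label{eq:load}
\sum_jwP_j-I=\frac1{d-1}I-\frac d{d-1}vv^*.
\end{equation}
Let $\norm{A'-A}_w\le\eta$, so that $\norm{A_j'-A_j}\le\eta\sqrt p$. The range of $A_j'$ is then the graph over $\operatorname{ran}P_j$ of an operator $D_j=P_j^\perp D_jP_j$ with
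\[
\norm{D_j}\le\xi:=4\eta\sqrt p\le\eta^{0.9}.
\]

\paragraph{Layers.} Put $K_{-1}=0$ and $K_0=\C v$. Let $K_{r+1}$ be the smallest subspace that is invariant under all $P_j$ and contains $K_r$, all $D_jK_r$ and all $D_j^*K_r$. Then $\dim K_{r+1}\le(1+2p^3)\dim K_r\le p^4\dim K_r$. With $L=\log(1/\eta)$ and $n=\lfloor L/(20\log p)\rfloor\ge1$, we have $\dim K_n\le\eta^{-1/5}$.

Let $h$ act as $\xi^{-(n-r)/2}$ on $K_r\ominus K_{r-1}$ for $0\le r\le n$, and as the identity on $K_n^\perp$. It commutes with every $P_j$. Each $D_j$ is block tridiagonal for this decomposition, so $\norm{hD_jh^{-1}}\le3\sqrt\xi$. The range of $hA_j'$ is the graph of $hD_jh^{-1}$. Its projection $P_j'$ therefore satisfies
\begin{equation}\label{eq:near}
\norm{P_j'-P_j}\le3\sqrt\xi .
\end{equation}

\paragraph{Comparison.} Let $X$ be a fixed point of $G_{A'}$, normalized so that $\lambda_{\min}(X)=1$. Then $e^Y:=h^{-1}Xh^{-1}$ is a fixed point of $G_{hA'}$. Let $\Pi$ be the spectral projection of $Y$ onto its negative eigenvalues. The quadratic form of $e^Y$ is at least that of $I$ on $K_n^\perp$, so $k:=\operatorname{rank}\Pi\le\eta^{-1/5}$.

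We use a higher-rank form of a majorization argument of \citet{HM}. Let $P_j'(s)$ project onto $e^{sY/2}\operatorname{ran}P_j'$. In an eigenbasis of $Y$,
\[
\frac{d}{ds}\tr\Pi P_j'(s)=\frac12\sum_{a,b}|P_j'(s)_{ab}|^2(\Pi_{aa}-\Pi_{bb})(Y_{aa}-Y_{bb})\le0 .
\]
The fixed-point equation says that $\sum_jwP_j'(1)=I$. Hence $\tr\Pi(\sum_jwP_j'-I)\ge0$. By \eqref{eq:load}, \eqref{eq:near} and $mw\le2p$,
\[
v^*\Pi v\le\frac{k}{d-1}+6pk\sqrt\xi\le2\eta^{4/5}+6\eta^{1/5}\le\frac12 .
\]
It follows that $\xi^nv^*Xv=v^*e^Yv\ge1/2$. Therefore
\[
\log\lambda_{\max}(X)\ge0.9nL-\log2\ge\frac{nL}2\ge\frac{L^2}{80\log p}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}
For sufficiently spread formats, a complex perturbation of size $\eta$ makes the parameters $\delta,\Delta$ of \citet{WS} explicit and dimension-free, and the identity becomes a good initialization. For a fixed small $\omega$, the best worst-case value of $\log(\Delta/\delta)$ has order $\log^2(1/\eta)$ as $\eta\to0$. The two proofs give the same reason for this order: a defect must be diluted over about $\log(1/\eta)/\log(1/\omega)$ stages, each of which costs a power of $1/\eta$.

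Three questions remain. First, we do not prove Theorem~\ref{thm:main} with real perturbations of a real datum in its original dimension. The obstacle is the drift computation in Lemma~\ref{lem:avg}, where circular symmetry removes the terms that are complex-quadratic in the noise. Second, our constant $\omega_0$ is small, and we do not know for which other formats a dimension-free bound holds. Third, our construction invokes Brouwer's theorem and a nonconvex minimization. An efficient version of these two steps would be the main ingredient of an algorithm with dimension-free backward error.

\end{document}
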